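# Compressive Sampling of Polynomial Chaos Expansions with Truncation Error: Lower Bounds for All Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample bounds of Hampton and Doostan for sparse Polynomial Chaos (PC) expansions are proportional to a coherence parameter. Its least value $\mu$ over all importance sampling distributions can be exponentially large. We ask whether any algorithm avoids this factor when there is a truncation error.

Suppose that at most $s$ of the $P$ coefficients of total order at most $p$ in $d$ variables are non-zero, and that the truncation error is arbitrary with root-mean-square at most $\sigma$. The $N$ evaluations may be chosen adaptively and at random. For Legendre polynomials we prove that the best coefficient error attainable with probability $1-1/P$ is $\sigma\sqrt{\mu s\log P/N}$, up to absolute constants. This holds if $d\ge4p$ and $s\le d-p+1$, or if $p\ge4\max(d^5,s^2)$, once $N$ exceeds an explicit threshold that can be far below $P$. For $d\ge4p$ we also evaluate $\mu$ within a factor $3/2$, and attain it within that factor by a product density.

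For Hermite polynomials, again above thresholds on $N$, the same rate holds for $s=1$, fixed $p\ge2$ and large $d$. For fixed $d,s$ and large $p$, the factor $\mu\asymp p^{d/3}$ can instead be reduced to $(\log p)^d$ and no further.

## 1. Introduction

A PC expansion represents a quantity of interest $u$, depending on a random input $\boldsymbol\Xi$ with density $f$, as

$$u=\sum_{k=1}^Pc_k\psi_k+z.\tag{1}$$

Here the $\psi_k$ are orthonormal polynomials, and the truncation error $z$ is orthogonal to them. Evaluations of $u$ are expensive, and compressive sampling uses sparsity of $\boldsymbol c$ to reduce their number.

Building on [2, 3], Hampton and Doostan [1] showed that $\ell_1$-minimization recovers an $s$-sparse expansion from a number of samples of order $s\log P$ times a coherence parameter. They also found the sampling density of least coherence. That least value is

$$\mu=\int\max_{k\le P}\psi_k^2(\boldsymbol\xi)\,f(\boldsymbol\xi)\,d\boldsymbol\xi.\tag{2}$$

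Their optimality theorem says that one sufficient condition has been minimized over one family of designs. It leaves open whether $\mu$ reflects any difficulty of the problem itself.

Earlier results suggest that it might not, at least for large $N$. With Gaussian noise in place of $z$, the squared error is of order $s\log P/N$, with no coherence factor [2]. With an arbitrary $z$ but a known support, it is of order $s/N$ at constant confidence [7]. An adaptive method could hope to locate the support first and then reach this rate.

### 1.1. Contributions of This Work

Our main result, Theorem 4.4, shows that for Legendre polynomials no method can do this. In a high-dimensional and a high-order regime, and above a threshold on $N$, the optimal squared error at confidence $1-1/P$ is of order $\sigma^2\mu s\log P/N$, where $\sigma$ bounds the root-mean-square of $z$. The lower bound covers every design and decoder, including adaptive ones. Independent coherence-optimal samples attain it.

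The table gives the factor multiplying $\sigma^2\log P/N$ in the optimal squared error. Each row requires the threshold on $N$ stated in Section 4. Constants are absolute, except in the last row.

| Basis | Regime | Order of $\mu$ | Optimal factor |
|---|---|---|---|
| Legendre | $d\ge4p$, $s\le d-p+1$ | $\binom dp\big/\binom{(d+2p)/3}{p}$ | $\mu s$ |
| Legendre | $p\ge4\max(d^5,s^2)$ | $2^d$ | $\mu s$ |
| Hermite | $s=1$, $p\ge2$, $d\ge d_0(p)$ | $(2\log d)^p$ | $\mu$ |
| Hermite | $d,s$ fixed, $p$ large | $p^{d/3}$ | $(\log p)^d$ |

We prove two further results. For Legendre polynomials with $d\ge4p$, an explicit product density has coherence at most $3\mu/2$, so the Markov chain of [1] can be avoided. For any orthonormal system, without a sparsity assumption, we determine the order of the optimal maximum coefficient error for every $N$.

The closest earlier upper bounds are those of Adcock, Cardenas, Dexter and Moraga [4], which involve (2), and of Adcock, Brugiapaglia and Gupta [5], which treat truncation error through $L^2$ quantities. The closest lower bounds known to us are the following.

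- Candès and Plan [2] show that coherence times $s\log P$ samples are necessary for specially constructed ensembles with a prescribed sampling distribution.
- Moeller et al. [6] allow arbitrary nodes and obtain $s\log(P/s)$, with no coherence factor.
- Chen and Price [7] prove sharp query bounds for linear families.

We know of no earlier bound showing that (2) is necessary for a PC basis and all algorithms.

Several ingredients are borrowed. Hiding a function from a randomized algorithm goes back to Bakhvalov [8], and confidence-dependent lower bounds for means and integrals appear in [9, 10]. Refining a sparse fit by medians of means is standard in sparse Fourier algorithms, for example [12]. The cancellation between Hermite functions whose orders differ by two is used in [13]. Our main work is to construct hidden functions that have exactly sparse coefficients and still realize all of $\mu s$.

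Section 2 states the problem and Section 3 recalls background. Section 4 gives the methods and theorems, Section 5 gives examples, and Section 6 contains the proofs.

## 2. Problem Statement and Solution Approach

Let $f$ be a probability density on $\Omega\subseteq\mathbb R^d$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$. Let $\psi_1,\dots,\psi_P$ be real and orthonormal, with $P\ge4$. For a Borel function $u\in L^2(f)$, put $c_k(u)=\langle u,\psi_k\rangle$ and define $z$ by (1).

In the Legendre and Hermite cases, $f$ is uniform on $[-1,1]^d$ or standard Gaussian, respectively. The basis consists of $\psi_{\boldsymbol k}(\boldsymbol\xi)=\prod_j\psi_{k_j}(\xi_j)$ with $\|\boldsymbol k\|_1\le p$, so $P=\binom{d+p}{p}$.

An *algorithm* draws a random seed and evaluates $u$ at $N$ nodes. Each node may depend measurably on the seed and the previous values. The algorithm then returns a vector $\hat{\boldsymbol c}$. Fix a failure probability $0<\delta\le1/P$ and put

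$$N_\delta=N/\log(1/\delta).$$

We study two optimal errors.

- $e_s$ is the infimum of all $\varepsilon$ for which some algorithm has $\mathbb P(\|\hat{\boldsymbol c}-\boldsymbol c(u)\|_2>\varepsilon)\le\delta$ whenever $\boldsymbol c(u)$ is $s$-sparse and $\|z\|\le1$.
- $e_{\max}$ is defined likewise with the $\ell_\infty$ norm, over all $u$ with $\|u\|\le1$.

By scaling, the optimal error for $\|z\|\le\sigma$ is $\sigma e_s$. All our lower bounds remain valid for every $\delta\le1/4$.

**Notation:** $C$ denotes a sufficiently large constant that may change between occurrences. Unless stated otherwise, it and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

## 3. Definitions and Background

### 3.1. Sampling and Coherence

For $G\ge0$ with $0<\|G\|<\infty$, *sampling with envelope $G$* means drawing independent nodes from $fG^2/\|G\|^2$ and using the weight $w=\|G\|/G$. The coherence of this scheme is $\sup_{k,\boldsymbol\xi}|w\psi_k|^2$.

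Let $B=\max_k|\psi_k|$. If $G\ge B$, the coherence is at most $\|G\|^2$. The choice $G=B$ is the coherence-optimal sampling of [1], taken on all of $\Omega$. Its coherence is $\mu=\|B\|^2\le P$.

### 3.2. Convergence Theorems

We use two known results. The first combines the robust null space property in [5, Theorem 2.5], which builds on [17], with [14, Theorem 4.22].

**Theorem 3.1.** *Take $n\ge C\mu s\log^3P$ coherence-optimal nodes, and let $A_{ik}=n^{-1/2}(w\psi_k)(\boldsymbol\xi^{(i)})$. With probability at least $9/10$, the following holds for every $s$-sparse $\boldsymbol c$ and every $\boldsymbol y$ with $\|\boldsymbol y-A\boldsymbol c\|_2\le4$. Each minimizer of $\|\boldsymbol v\|_1$ subject to $\|\boldsymbol y-A\boldsymbol v\|_2\le4$ satisfies $\|\boldsymbol v-\boldsymbol c\|_2\le C$.*

**Theorem 3.2** (median of means [11]). *Let $\delta'\le1/2$. From $n\ge C\log(1/\delta')$ independent copies of a real random variable with variance at most $V$, a median of block averages estimates the mean within $C\sqrt{V\log(1/\delta')/n}$, with probability at least $1-\delta'$.*

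## 4. Sampling Methods and Their Limits

### 4.1. General Bases

#### 4.1.1. Sampling Method

Draw $N$ coherence-optimal samples. Use half to compute a pilot fit by $\ell_1$-minimization. Use the rest to estimate the coefficients of the residual by medians of means. Add the two coefficient vectors and keep the $s$ entries of largest magnitude.

#### 4.1.2. Theorems

**Theorem 4.1.** *If $N_\delta\ge C\mu s\log^3P$, this method gives $e_s^2\lesssim\mu s/N_\delta$.*

Without sparsity, sampling with a suitable envelope is optimal for every system and every sample size.

**Theorem 4.2.** *For every $N\ge1$,*

$$e_{\max}^2\asymp\rho^2:=\inf_{G\ge0}\left\{\frac{\|G\|^2}{N_\delta}+\max_k\big\|(|\psi_k|-G)_+\big\|^2\right\}.$$

*If $N_\delta\ge P$, then $e_{\max}^2\asymp\mu/N_\delta$.*

### 4.2. Legendre Polynomials

#### 4.2.1. Sampling Method

For $d\ge4p$, draw the coordinates independently from the density on $[-1,1]$ proportional to

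$$\max(\xi^2,y^2),\qquad y=\left(\frac{d-p}{d+2p}\right)^{1/3}.\tag{3}$$

For integers $0\le q\le m$, define

$$\nu(m,q)=3^q\prod_{j=1}^q\frac{m-q+j}{m-q+3j}=\binom mq\Big/\binom{(m+2q)/3}{q}.$$

#### 4.2.2. Theorems

**Theorem 4.3.** *For Legendre polynomials with $d\ge4p$, we have $\nu(d,p)\le\mu\le\frac32\nu(d,p)$. The product sampling (3) has coherence at most $\frac32\nu(d,p)$.*

**Theorem 4.4.** *Consider Legendre polynomials in either of the following cases:*

*(a) $d\ge4p$ and $s\le d-p+1$, with $T=2^s\binom{\min(d,2p^2)}{p-1}$;*

*(b) $p\ge4\max(d^5,s^2)$, with $T=(Cd)^ds$.*

*Then, for every $N\ge1$,*

$$e_s^2\gtrsim\frac{\mu s}{N_\delta+T}.$$

*Consequently, whenever $N_\delta\ge T+C\mu s\log^3P$,*

$$e_s^2\asymp\frac{\mu s\log(1/\delta)}{N}.$$

*In case (b), $\mu\asymp2^d$.*

For $\delta=1/P$ this range includes sample sizes $N\ll P$. In (a), $T$ stays bounded as $d\to\infty$ with $p,s$ fixed. In (b), $T$ does not depend on $p$.

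**Remark.** An exponential factor also persists between the two regimes. Section 6.4 shows that $e_1^2\gtrsim(64/27)^{d/4}/(N_\delta+2^d)$ whenever $p>d/4$.

### 4.3. Hermite Polynomials

#### 4.3.1. Sampling Method

At high order we keep the pilot fit and change the second stage. Put $q_0=\psi_0$, $q_1=\psi_1$, and

$$q_k=\psi_k-\sqrt{(k-1)/k}\,\psi_{k-2},\qquad k\ge2.$$

Let $q_{\boldsymbol k}$ denote their tensor products. Sample with the envelope

$$G(\boldsymbol\xi)=\prod_{j=1}^d\max_{k\le p}|q_k(\xi_j)|,\tag{4}$$

estimate the numbers $\langle u,q_{\boldsymbol k}\rangle$, and return an $s$-sparse expansion that fits them best in the $\ell_\infty$ norm.

#### 4.3.2. Theorem

**Theorem 4.5.** *Consider Hermite polynomials.*

*(a) For each $p\ge2$ there is $d_0(p)$ such that, if $d\ge d_0(p)$ and $N_\delta\ge d^{p-1}$, then*

$$e_1^2\asymp\mu/N_\delta,\qquad\mu\asymp(2\log d)^p.$$

*(b) Fix $d$ and $s$. For all sufficiently large $p$ and all $N_\delta\ge C\mu s\log^3P$,*

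$$e_s^2\asymp(\log p)^d/N_\delta,\qquad\mu\asymp p^{d/3},$$

*with constants depending on $d$ and $s$.*

Part (b) shows that sparsity can remove almost all of the coherence factor. Theorem 4.4 therefore depends on the structure of the Legendre basis.

## 5. Examples

### 5.1. Values of the Coherence

The following Legendre values come from the definition of $\nu$ and formula (7) below. The first two pairs $(d,p)$ occur in the experiments of [1].

| $(d,p)$ | Lower bound $\nu(d,p)$ | Upper bound for sampling (3) | Bound $3^p$ of [1] |
|---|---|---|---|
| $(30,2)$ | 7.43 | 7.90 | 9 |
| $(20,4)$ | 32.2 | 37.9 | 81 |
| $(40,10)$ | 4588 | 5600 | 59049 |

When $d=4p$, formula (7) equals $(64/27)^p$. On this line the base $3$ can be lowered to $64/27$, and no algorithm can lower it further in the error rate of Theorem 4.4.

### 5.2. Truncation Error and Noise

For sparse $\boldsymbol c$ and large $N$, Theorem 3.2 of [1] states an error of order at most $\|z\|\sqrt{s\log P/N}$, with failure probability $12/P$ when its parameter $\beta$ is $\log P$. It assumes only that the weighted empirical correlations of $z$ with the basis have some finite bound.

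The functions constructed for Theorem 4.4(a) are bounded, so they satisfy this assumption. Take $\delta=12/P\le1/4$ and $N_\delta\ge T$. One of them vanishes at all nodes with probability greater than $\delta$. The $\ell_1$ estimate is then zero, and its error exceeds the stated order by a factor $\gtrsim\sqrt\mu$.

The size of the correlation bound must therefore enter that statement. The Gaussian-noise theorem of [2] is unaffected.

## 6. Proofs

### 6.1. Key Lemmas

The first lemma reduces each lower bound to finding functions with large coefficients whose absolute values overlap little.

**Lemma 6.1.** *Let $H_1,\dots,H_M\in L^2(f)$, and let $\pi_1,\dots,\pi_M$ be positive numbers with sum one. For a norm $\|\cdot\|_*$ on $\mathbb R^P$, suppose that $\|\boldsymbol c(H_m)\|_*\ge\gamma>0$ for all $m$. Put*

$$a=\Big\|\sum_m\pi_m|H_m|\Big\|^2,\qquad b=\sum_m\pi_m\|H_m\|^2.$$

*Let $\delta\le1/4$. For every algorithm there is $u$ with $\|u\|=1$, and with $\boldsymbol c(u)$ a multiple of some $\boldsymbol c(H_m)$, such that with probability greater than $\delta$ the function $u$ vanishes at all nodes and*

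$$\|\hat{\boldsymbol c}-\boldsymbol c(u)\|_*^2\ge\frac{\gamma^2}{24aN_\delta+4b}.$$

*If all $H_m$ are bounded, so is $u$.*

*Proof.* Let $\bar H=\sum_m\pi_m|H_m|$ and $\kappa=12N_\delta$. On $\{H_m\ne0\}$ define the integer-valued function

$$n_m=1+\lceil\kappa\bar H/|H_m|\rceil\ge2.$$

Run the algorithm on the zero function, obtaining random nodes $\boldsymbol\xi^{(i)}$. Put

$$X_m=\sum_{i:\,H_m(\boldsymbol\xi^{(i)})\ne0}\frac1{n_m(\boldsymbol\xi^{(i)})-1},\qquad Q_m=\int_{H_m\neq0} n_mH_m^2f.$$

Then $\sum_m\pi_mX_m\le N/\kappa$ and $\sum_m\pi_mQ_m\le\kappa a+2b$. Divide each inequality by its right side, add, and take expectations. This yields an $m$, now fixed, with

$$\mathbb EX_m\le2N/\kappa,\qquad Q_m\le24aN_\delta+4b.$$

Lyapunov's convexity theorem [18, Theorem 5.5] allows a Borel set to be split into any finite number of pieces on which finitely many given integrable functions have equal integrals. For each $n\ge2$, split $\{n_m=n\}$ in this way into $2Nn$ pieces, using $H_m^2f$ and $H_m\psi_1f,\dots,H_m\psi_Pf$.

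Select $2N$ of these pieces uniformly at random, independently for different $n$ and independently of the seed. Let $S$ be the union of all selected pieces, and let $u_S=n_mH_m\mathbf 1_S$. For every selection,

$$\boldsymbol c(u_S)=\boldsymbol c(H_m),\qquad\|u_S\|^2=Q_m,\qquad|u_S|\le2|H_m|+\kappa\bar H.$$

The probability that $j\le N$ specified pieces of level $n$ all go unselected is

$$\prod_{i=0}^{j-1}\Big(1-\frac{2N}{2Nn-i}\Big)\ge\Big(1-\frac1{n-1/2}\Big)^j\ge e^{-2j/(n-1)}.$$

Given the nodes, $S$ therefore misses them with probability at least $e^{-2X_m}$. By Jensen's inequality and Fubini's theorem, some fixed $S$ is missed with probability at least $e^{-4N/\kappa}=\delta^{1/3}>2\delta$ over the seed.

For these seeds, the algorithm sees only zeros on both inputs $\pm u_S/\sqrt{Q_m}$ and returns the same vector. Their coefficient vectors are at distance at least $2\gamma/\sqrt{Q_m}$. One of the two signs thus has error at least $\gamma/\sqrt{Q_m}$ on a set of these seeds of probability greater than $\delta$. ∎

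Since $\|z\|\le\|u\|$, the lemma bounds $e_s$ whenever every $\boldsymbol c(H_m)$ is $s$-sparse.

**Lemma 6.2.** *Let $\mathcal K$ be a non-empty set of basis indices, and let $B_{\mathcal K}=\max_{k\in\mathcal K}|\psi_k|$. There is a weighted family $(H_k)$, indexed by a subset of $\mathcal K$, with*

$$c_k(H_k)=1,\qquad a=\|B_{\mathcal K}\|^{-2},\qquad b\le|\mathcal K|\,\|B_{\mathcal K}\|^{-2}.$$

*Proof.* Let $\Omega_k$ be the set where $k$ is the first index attaining $B_{\mathcal K}$, and let $m_k=\int_{\Omega_k}\psi_k^2f$. For $m_k>0$ take

$$H_k=\psi_k\mathbf 1_{\Omega_k}/m_k,\qquad\pi_k=m_k/\|B_{\mathcal K}\|^2.$$

Then $\sum_k\pi_k|H_k|=B_{\mathcal K}/\|B_{\mathcal K}\|^2$ almost everywhere, and $\|H_k\|^2=1/m_k$. ∎

We apply this mainly to the polynomials $\psi_J=\prod_{j\in J}\psi_1(\xi_j)$ with $J\subseteq\{1,\dots,m\}$ and $|J|=q$. Call the resulting $(H_J)$ the *$(m,q)$-family*, and write $\mu_{m,q}=\|\max_J|\psi_J|\|^2\le\mu$.

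Up to ties, $\Omega_J$ is the event that $J$ indexes the $q$ largest of $|\xi_1|,\dots,|\xi_m|$. It is invariant under sign changes. Hence $H_J$ is odd in each $\xi_j$ with $j\in J$, and this will force sparsity.

### 6.2. Proof of Theorems 4.1 and 4.2

Suppose that $|g_k|\le G$ for $k=1,\dots,P$, and that $v\in L^2(f)$ can be evaluated. Under sampling with envelope $G$, the variable $w^2vg_k$ has mean $\langle v,g_k\rangle$ and second moment at most $\|G\|^2\|v\|^2$. Apply Theorem 3.2 with $\delta'=\delta/(2P)\ge\delta^3$. If $N_\delta\ge C$, then $\lfloor N/2\rfloor$ samples estimate all the $\langle v,g_k\rangle$ within

$$C\|G\|\,\|v\|/\sqrt{N_\delta},\tag{5}$$

with probability at least $1-\delta/2$.

*Theorem 4.1.* Split the first half of the samples into $\lceil C\log(1/\delta)\rceil$ batches, each large enough for Theorem 3.1. In a batch of size $n$, the vector with entries $n^{-1/2}(wz)(\boldsymbol\xi^{(i)})$ has expected squared norm at most one. Its norm is thus at most $4$ with probability at least $15/16$. Each batch therefore gives a fit within an absolute constant $C_0$ of $\boldsymbol c$, with probability at least $4/5$.

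By Hoeffding's inequality, more than half of the fits have this property, except with probability $\delta/2$. Choose a fit $\tilde{\boldsymbol c}$ that lies within $2C_0$ of more than half of the fits. Then $\|\tilde{\boldsymbol c}-\boldsymbol c\|_2\le3C_0$, so $v=u-\sum_k\tilde c_k\psi_k$ has $\|v\|\le C$.

Now (5), with $G=B$ and $g_k=\psi_k$, estimates every $c_k$ within $\varepsilon=C\sqrt{\mu/N_\delta}$. After keeping the $s$ largest estimates, every discarded non-zero coefficient has magnitude at most $2\varepsilon$. The squared error is at most $5s\varepsilon^2$. ∎

*Theorem 4.2.* For the upper bound, use (5) with $v=u$ and $g_k=\operatorname{sgn}(\psi_k)\min(|\psi_k|,G)$. The bias is at most $\|(|\psi_k|-G)_+\|$. If $G=0$ or $N_\delta<C$, return zero instead. This suffices because $\|G\|+\|(|\psi_k|-G)_+\|\ge1$.

For the lower bound, the minimax theorem gives a probability vector $(\lambda_k)$ such that

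$$\rho^2=\inf_{G\ge0}\Big\{\|G\|^2/N_\delta+\sum_k\lambda_k\|(|\psi_k|-G)_+\|^2\Big\}.$$

This infimum is attained by minimizing pointwise. With $r_k=(|\psi_k|-G)_+$, the minimizer satisfies $G/N_\delta=\sum_k\lambda_kr_k$. Put

$$\beta_k=\langle r_k,|\psi_k|\rangle=\|r_k\|^2+\langle r_k,G\rangle,$$

so that $\sum_k\lambda_k\beta_k=\rho^2$. For $\lambda_k\beta_k>0$ take $H_k=r_k\operatorname{sgn}(\psi_k)/\beta_k$ and $\pi_k=\lambda_k\beta_k/\rho^2$. Then $c_k(H_k)=1$ and

$$aN_\delta=\frac{\|G\|^2}{N_\delta\rho^4}\le\rho^{-2},\qquad b=\sum_k\frac{\lambda_k\|r_k\|^2}{\beta_k\rho^2}\le\rho^{-2}.$$

Lemma 6.1 gives $e_{\max}^2\ge\rho^2/28$.

Finally, $G=B$ gives $\rho^2\le\mu/N_\delta$, while Lemmas 6.1 and 6.2 with all indices give $e_{\max}^2\ge\mu/(24N_\delta+4P)$. ∎

### 6.3. Proof of Theorem 4.3

Let $U_1\ge\dots\ge U_m$ be the ordered values of $|\Xi_1|,\dots,|\Xi_m|$. They have the representation $U_i=\prod_{l\le i}V_l^{1/(m-l+1)}$, with $V_l$ independent and uniform on $[0,1]$. Therefore

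$$\mu_{m,q}=3^q\,\mathbb E\prod_{i\le q}U_i^2=3^q\prod_{l=1}^q\Big(1+\frac{2(q-l+1)}{m-l+1}\Big)^{-1}=\nu(m,q).$$

In particular $\mu\ge\nu(d,p)$.

Put $t=1/(3y^2)$. Since $y^3\ge1/2$, we have $t\le5/9$. We claim that

$$t^k\psi_k^2(\xi)\le\max(1,\xi^2/y^2)\qquad(k\ge0,\ |\xi|\le1).\tag{6}$$

This is immediate for $k=0,1$. Write $\psi_k=\sqrt{2k+1}\,L_k$. For $k\ge2$, Laplace's integral for the Legendre polynomial $L_k$ gives

$$|L_k(\xi)|\le\frac1\pi\int_0^\pi\big(\xi^2+(1-\xi^2)\cos^2\theta\big)^{k/2}d\theta\le\frac{1+\xi^2}2.$$

Also $(2k+1)t^k\le5t^2$, so the left side of (6) is at most $\frac54t^2(1+\xi^2)^2$. For $|\xi|\le y$ this is at most $\frac54(t+\frac13)^2\le\frac{80}{81}$. At $|\xi|=1$ it is $5t^2\le3t=y^{-2}$. Convexity in $\xi^2$ covers the remaining values and proves (6).

Multiplying (6) over the coordinates gives $B^2\le G^2:=t^{-p}\prod_j\max(1,\xi_j^2/y^2)$. Sampling with this envelope is (3). Direct integration gives

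$$\|G\|^2=(3y^2)^{p-d}(1+2y^3)^d=\frac{3^pd^d}{(d-p)^{2(d-p)/3}(d+2p)^{(d+2p)/3}}.\tag{7}$$

This equals $3^p\exp\int_0^p\ell(x)\,dx$, where $\ell(x)=\log\frac{d-p+x}{d-p+3x}$. The function $\ell$ decreases and $\ell(0)=0$, so $\int_0^p\ell\le\sum_{j=1}^p\ell(j)-\ell(p)$. Hence

$$\mu\le\|G\|^2\le(1+2p/d)\,\nu(d,p)\le\tfrac32\nu(d,p).\qquad∎$$

### 6.4. Proof of Theorem 4.4(a)

Let $m=\min(d,2p^2)$ and take the $(m,p-1)$-family. If $m=d$, then $\nu(d,p)\le3\mu_{m,p-1}$ because $\psi_1^2\le3$. If $m=2p^2$, the product formula gives

$$\mu_{m,p-1}\ge3^{p-1}\Big(1-\frac{p(p-1)}{2p^2-p+1}\Big)\ge\frac{3^p}6\ge\frac{\nu(d,p)}6.$$

In both cases Theorem 4.3 yields $\mu_{m,p-1}\ge\mu/9$.

For each $J$, fix a set $I$ of $s$ coordinates outside $J$. For $\boldsymbol\epsilon\in\{\pm1\}^I$, define

$$F_{\boldsymbol\epsilon}=2^{s-1}\big(\mathbf 1\{\operatorname{sgn}\boldsymbol\xi_I=\boldsymbol\epsilon\}-\mathbf 1\{\operatorname{sgn}\boldsymbol\xi_I=-\boldsymbol\epsilon\}\big),\qquad H_{J,\boldsymbol\epsilon}=H_JF_{\boldsymbol\epsilon}.$$

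Give $H_{J,\boldsymbol\epsilon}$ the weight $2^{-s}\pi_J$. Almost everywhere, the averages of $|F_{\boldsymbol\epsilon}|$ and $F_{\boldsymbol\epsilon}^2$ over $\boldsymbol\epsilon$ are $1$ and $2^{s-1}$. Lemma 6.2 therefore gives

$$a\le9/\mu,\qquad b\le9T/\mu.$$

The function $H_{J,\boldsymbol\epsilon}$ is odd in each coordinate of $J$, and odd under a simultaneous sign change of the coordinates in $I$. A non-zero coefficient at $\boldsymbol k$ thus requires $k_j\ge1$ for all $j\in J$, and $\sum_{i\in I}k_i\ge1$. These requirements use up the total order $p$. Only the $s$ polynomials $\psi_{J\cup\{i\}}$, $i\in I$, can have non-zero coefficients.

Signs and magnitudes are independent, so

$$\langle H_{J,\boldsymbol\epsilon},\psi_{J\cup\{i\}}\rangle=\epsilon_i\sqrt3\;\mathbb E\big[H_J\psi_J|\Xi_i|\big].$$

If $i>m$ or $p=1$, the expectation is $1/2$. Otherwise, given $\boldsymbol\Xi_J$ and the event $\Omega_J$, the variable $|\Xi_i|$ is uniform on $[0,U_{p-1}]$. By symmetry in $J$, the expectation is then

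$$\frac{\mathbb E\big[U_{p-1}\prod_{l<p}U_l^2\big]}{2\,\mathbb E\prod_{l<p}U_l^2}\ge\frac{\mathbb EU_{p-1}}2=\frac{m-p+2}{2(m+1)}\ge\frac14.$$

The first inequality is Harris's inequality: increasing functions of independent variables are non-negatively correlated.

Lemma 6.1 now applies with $\gamma^2=3s/16$ and gives $e_s^2\gtrsim\mu s/(N_\delta+T)$. Theorem 4.1 supplies the matching upper bound. ∎

For the remark in Section 4.2, let $q=\lfloor(d-1)/4\rfloor$ and multiply the $(4q,q)$-family by $\psi_{p-q}(\xi_d)$. This leaves $a$ and $b$ unchanged. By parity and orthogonality, each product has exactly one non-zero coefficient, equal to one. Apply Lemma 6.1 with $\mu_{4q,q}\ge\frac23(64/27)^q$ and $\binom{4q}q\le2^d$.

### 6.5. Key Legendre Lemma

The map $u\mapsto u(\cos\theta)\sqrt{(\pi/2)\sin\theta}$ is an isometry onto $L^2([0,\pi],d\theta/\pi)$ and commutes with absolute values. We may therefore compute $a$ and $b$ in these variables.

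Let $\phi_k$ be the image of $\psi_k$, and put

$$\omega_k(\theta)=(k+\tfrac12)\theta-\tfrac\pi4,\qquad\chi_k=\sqrt2\cos\omega_k.$$

The sharpened Bernstein inequality [16] and Stieltjes's formula [15, Theorem 8.21.5] give

$$|\phi_k|\le\sqrt2\quad(k\ge0),\qquad|\phi_k-\chi_k|\le C\min\Big(1,\frac1{k\sin\theta}\Big)\quad(k\ge1).\tag{8}$$

In particular, $\|\phi_k-\chi_k\|\le Ck^{-1/2}$, and we recover the known bound $\mu\le2^d$.

The next lemma concentrates a function near the extrema of $\phi_n$ while prescribing its low-order coefficients exactly.

**Lemma 6.3.** *Let $0<\eta\le1/2$, and let $K\ge(2\eta)^{-4}$ be an integer. There are functions $h_n$, $K\le n<2K$, such that $\langle h_n,\phi_n\rangle=1$, $\langle h_n,\phi_l\rangle=0$ for all other $l\le2n$, and*

$$\|h_n\|^2\le C/\eta,\qquad\Big\|\frac1K\sum_n|h_n|\Big\|^2\le\frac{1+C\eta}2.$$

*Proof.* Let $r=1-\eta$, and let $\mathcal P_r(x)=1+2\sum_{j\ge1}r^j\cos jx\ge0$ be the Poisson kernel. Define

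$$g_n=\sqrt2\sum_{j\ge1,\ j\text{ odd}}r^{j-1}\cos(j\omega_n)=\frac{\mathcal P_r(\omega_n)-\mathcal P_r(\omega_n+\pi)}{2\sqrt2\,r}.$$

As a function of $\omega_n$, the square $g_n^2$ has period $\pi$ and mean $(1-r^4)^{-1}$. Hence $\|g_n\|^2\le2/\eta$. Positivity of the kernel gives

$$|g_n|\le\frac1{\sqrt2\,r}\Big(1+2\sum_{j\ge1}r^{2j}\cos(2j\omega_n)\Big).$$

For fixed $j$, the functions $\cos(2j\omega_n)=\cos(j(2n+1)\theta-j\pi/2)$ are orthogonal on $[0,\pi]$ as $n$ varies. Their average has norm at most $K^{-1/2}$. Thus

$$\Big\|\frac1K\sum_n|g_n|\Big\|\le\frac1{\sqrt2\,r}\Big(1+\frac2{\eta\sqrt K}\Big)\le\frac{1+C\eta}{\sqrt2}.$$

Let $\Pi$ be the orthogonal projection onto the span of $\phi_0,\dots,\phi_{2n}$, and set

$$h_n=\phi_n+(\mathrm{Id}-\Pi)(g_n-\chi_n).$$

This function has the required coefficients. Both norm bounds will follow from $\|h_n-g_n\|\le C\eta$.

For $|\zeta|\ge1$,

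$$\Big|\int_0^\pi\sqrt{\sin\theta}\,e^{i\zeta\theta}d\theta\Big|\le C|\zeta|^{-3/2}.$$

To see this, integrate by parts once, gaining a factor $1/|\zeta|$. In the resulting integral, the two end intervals of length $1/|\zeta|$ contribute $O(|\zeta|^{-1/2})$. So does the remaining interval, by a second integration by parts and the monotonicity of $(\sqrt{\sin\theta})'$.

The function $L_l(\cos\theta)$ is a convex combination of cosines with frequencies at most $l$ [15, Section 4.9]. If $j\ge3$ and $l\le2n$, these frequencies differ from $j(n+\frac12)$ by at least $n$. Hence

$$|\langle\cos(j\omega_n),\phi_l\rangle|\le C\sqrt n\,n^{-3/2}=C/n,$$

and $\|\Pi\cos(j\omega_n)\|\le Cn^{-1/2}$. Summing over $j$ and using (8),

$$\|h_n-g_n\|\le\|\phi_n-\chi_n\|+\|\Pi(g_n-\chi_n)\|\le\frac C{\eta\sqrt K}\le C\eta.\qquad∎$$

### 6.6. Proof of Theorem 4.4(b)

Apply Lemma 6.3 with $\eta=1/(2d)$ and $K=\max(d^4,s)$. Choose $n_1,\dots,n_{d-1}$ independently and uniformly from $\{K,\dots,2K-1\}$. Put $q=p-\sum_in_i$. Since $p\ge4dK$, we have $q\ge p/2\ge2s^2$.

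The last coordinate supplies the factor $s$. Let $m=\lceil s/2\rceil$, and choose $\beta$ independently and uniformly from $\{2\pi l/m:0\le l<m\}$. Define

$$v_{q,\beta}=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\cos(j\beta)\,\phi_{q-m+1+j},\qquad H=v_{q,\beta}(\theta_d)\prod_{i<d}h_{n_i}(\theta_i).$$

The distribution of $H$ is our weighted family.

*Sparsity.* A non-zero coefficient of $H$ at $\boldsymbol k$ requires $q-s+1\le k_d\le q$. For each $i<d$, it also requires $k_i=n_i$ or $k_i>2n_i$. Since $n_i\ge s$, the second alternative forces $\|\boldsymbol k\|_1>p$. Thus $\boldsymbol c(H)$ is $s$-sparse, and $\|\boldsymbol c(H)\|_2=\|v_{q,\beta}\|$.

*Size of the coefficients.* Let $F(x)=\sum_{|j|<m}(1-|j|/m)e^{ijx}\ge0$ be the Fejér kernel. With normalized convolution,

$$s\ge\|v_{q,\beta}\|^2=\frac12\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)^2+\frac12(F*F)(2\beta)\ge\frac m3\ge\frac s6.$$

We may take $\gamma^2=s/6$, and $b\le(Cd)^{d-1}s$.

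*Overlap.* Replacing every $\phi_k$ in $v_{q,\beta}$ by $\chi_k$ gives

$$\tfrac12\chi_{q-m+1}(\theta)\big[F(\theta-\beta)+F(\theta+\beta)\big].$$

The average of $F(\theta\pm\beta)$ over $\beta$ is one. All orders involved are at least $s^2$, so (8) gives

$$\mathbb E_\beta|v_{q,\beta}(\theta)|\le V(\theta):=\sqrt2+Cs\min\Big(1,\frac1{s^2\sin\theta}\Big).$$

The function $V$ does not depend on $q$, and $\|V\|\le C$. Independence of the $n_i$ now gives

$$a\le\|V\|^2\Big(\frac{1+C/d}2\Big)^{d-1}\le C2^{-d}.$$

By Lemma 6.1,

$$e_s^2\gtrsim\frac{2^ds}{N_\delta+(Cd)^ds}.$$

Since $\mu\le2^d$, this proves the lower bound, and Theorem 4.1 gives the upper bound. Comparing the two as $N\to\infty$ shows that $\mu\gtrsim2^d$. ∎

### 6.7. Proof of Theorem 4.5

*Part (a).* The recurrence $\sqrt{k+1}\,\psi_{k+1}=\xi\psi_k-\sqrt k\,\psi_{k-1}$ gives $|\psi_k(\xi)|\le\max(2,|\xi|)^k$ by induction. Thus $B\le\max(2,\|\boldsymbol\xi\|_\infty)^p$. Since $\mathbb P(\|\boldsymbol\Xi\|_\infty^2>2\log d+2t)\le e^{-t}$, we obtain $\mu\le2(2\log d)^p$ for large $d$.

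Take the $(m,p)$-family with $m=\lfloor d^{1-1/p}\rfloor$. It has at most $d^{p-1}$ members. By parity, each member has exactly one non-zero coefficient, equal to one.

The $p$th largest of $m$ squared standard normals, divided by $2\log m$, tends to one in probability. As $(1-1/p)^p\ge1/4$, this gives $\mu\ge\mu_{m,p}\ge(2\log d)^p/5$ for large $d$. Lemmas 6.1 and 6.2 yield $e_1^2\ge\mu_{m,p}/(28N_\delta)$. Theorem 4.1 gives the upper bound, because $d^{p-1}\ge C\mu\log^3P$ for large $d$.

*Part (b).* Constants may now depend on $d$ and $s$. Put $\varphi_k=\psi_ke^{-\xi^2/4}$ and $x_k=\sqrt{4k+2}$. We use three classical facts [13; 15, Theorem 8.22.9]:

- $\varphi_k^2\lesssim(k+1)^{-1/6}$ everywhere;
- $\varphi_k^2\lesssim e^{-\xi^2/C}$ for $|\xi|\ge C\sqrt{k+1}$;
- $\varphi_k^2\gtrsim k^{-1/6}$ on $[x_k,x_{k+1}]$ for large $k$.

They give $\int\max_{k\le n}\varphi_k^2\,d\xi\asymp n^{1/3}$. The total-order index set lies between the boxes of sides $\lfloor p/d\rfloor$ and $p$, so $\mu\asymp p^{d/3}$.

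Next, $\varphi_k''=(\xi^2/4-k-\frac12)\varphi_k$. Hence

$$\varphi_k'^2+(k+\tfrac12-\xi^2/4)\varphi_k^2$$

decreases for $\xi\ge0$. Its value at zero is $O(\sqrt{k+1})$, because $\psi_{2j}^2(0)=4^{-j}\binom{2j}j$ and $\psi_k'=\sqrt k\,\psi_{k-1}$. Beyond $x_k$, the function $\varphi_k$ is positive, convex and decreasing. It follows that

$$|\varphi_k'|\lesssim(k+1)^{1/4}\ \text{ on }\mathbb R,\qquad|\varphi_k|\lesssim k^{-1/4}\ \text{ for }|\xi|\le\sqrt k,\ k\ge1.\tag{9}$$

Convexity also gives $|\varphi_k'(\xi)|\le2|\varphi_k(\xi/2)|/|\xi|\lesssim1/|\xi|$ for $|\xi|\ge2x_k$.

For the upper bound, the recurrence gives $q_ke^{-\xi^2/4}=-2\varphi_{k-1}'/\sqrt k$ for $k\ge1$. The derivative bounds show that $\max_{k\le p}q_k^2e^{-\xi^2/2}$ is $O(1/(1+|\xi|))$ for $|\xi|\le4\sqrt p$, and $O(\xi^{-2})$ elsewhere. The envelope (4) therefore has $\|G\|^2\lesssim(\log p)^d$. The pilot fit and (5) estimate all $\langle u,q_{\boldsymbol k}\rangle$ with squared error $O((\log p)^d/N_\delta)$, with probability at least $1-\delta$.

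These inner products are the entries of $D_1\cdots D_d\,\boldsymbol c$, where

$$(D_j\boldsymbol v)_{\boldsymbol k}=v_{\boldsymbol k}-\sqrt{(k_j-1)/k_j}\;v_{\boldsymbol k-2\boldsymbol e_j},$$

and the second term is absent if $k_j<2$.

Suppose that $\boldsymbol v$ has at most $n$ non-zero entries. Then $D_j\boldsymbol v$ has at most $2n$. Iterating $|v_{\boldsymbol k}|\le\|D_j\boldsymbol v\|_\infty+|v_{\boldsymbol k-2\boldsymbol e_j}|$ until a zero entry or the boundary is reached gives $\|\boldsymbol v\|_\infty\le n\|D_j\boldsymbol v\|_\infty$. Consequently $\|\boldsymbol v\|_2\lesssim\|D_1\cdots D_d\boldsymbol v\|_\infty$ for every $2s$-sparse $\boldsymbol v$. Applying this to $\hat{\boldsymbol c}-\boldsymbol c$ proves the upper bound.

For the lower bound, take $H=\psi_{\boldsymbol k}$, with the $k_j$ independent and uniform on the $M\asymp\log p$ powers of two in $[1,p/d]$. Then $b=\gamma=1$. The identity $\|\xi\psi_k\|^2=2k+1$ and the Cauchy–Schwarz inequality give $\int|\varphi_k|\,d\xi\lesssim k^{1/4}$. For $k\le l$, split the integral at $|\xi|=\sqrt l$ and use (9):

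$$\langle|\psi_k|,|\psi_l|\rangle\lesssim l^{-1/4}k^{1/4}+\sqrt{(2k+1)/l}\lesssim(k/l)^{1/4}.$$

Summing over powers of two gives $a\lesssim M^{-d}$. Since $N_\delta\ge\mu\gtrsim M^d$, Lemma 6.1 yields $e_s^2\gtrsim(\log p)^d/N_\delta$. ∎

## 7. Conclusions

For Legendre expansions in the regimes of Theorem 4.4, and above its threshold on $N$, the coherence minimized in [1] gives the exact order of the cost of an arbitrary truncation error. A different design, a different decoder or adaptivity can improve the resulting rate only by an absolute constant. The same holds for one-term Hermite expansions of fixed order $p\ge2$ in high dimension. For Hermite expansions of fixed dimension and sparsity, the coherence can be replaced by $(\log p)^d$.

These bounds concern the decay of the error with $N$. They do not assert that $\mu s\log P$ samples are needed when $z=0$ or when $z$ has additional smoothness. We also leave open the sharp sparse rate below our thresholds, and for Legendre orders between $d/4$ and $4d^5$.
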